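# The Limits of LP Rounding and Dynamic Programming for Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Resource Allocation Problem one selects a maximum-profit set of tasks, each using part of a resource of fixed capacity $B$ during a fixed time interval. Calinescu, Chakrabarti, Karloff and Rabani showed that half the value of the natural linear program can be collected when no requirement exceeds $B/2$. We show that this fails without the restriction: a family of instances with eight tasks and unit profits has integrality gap approaching $(19-4\sqrt3)/6>2.01$. We also lower the upper bound on the gap from $4$ to $49/16$, and prove that the gap is exactly $2$ on instances whose feasibility is determined by pairs of tasks. Finally, suppose that all requirements exceed $\delta B$ for a fixed $0<\delta<1/2$. Assuming the Strong Exponential Time Hypothesis, the optimal exponent in the running time of an exact algorithm is then $\lceil 1/\delta\rceil-1$.

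## 1 Introduction

An instance of the Resource Allocation Problem (RAP) consists of a capacity $B$ and $n$ tasks. Task $i$ has a nonempty interval $I_i=[s_i,t_i)$, a requirement $b_i\le B$ and a profit $p_i$. All data are nonnegative integers. A set of tasks is a *packing* if, at every time $t$, its members whose intervals contain $t$ require at most $B$ in total. The goal is to find a packing of maximum profit. The problem is also called temporal knapsack, or unsplittable flow on a path with uniform capacities.

Its natural relaxation, called LPMAIN in [5], is
$$
\max\ \sum_i p_ix_i\qquad\text{s.t.}\qquad \sum_{i:\,t\in I_i}b_ix_i\le B\ \ \text{for all } t,\qquad 0\le x_i\le 1 . \tag{1}
$$
The *integrality gap* of a class of instances is the supremum, over the class, of the optimum of (1) divided by the profit of the best packing.

Calinescu, Chakrabarti, Karloff and Rabani [5] round (1) only for tasks with small requirements. They give the remaining tasks to a dynamic program, which dominates the running time of their $(1/2-\varepsilon)$-approximation. We ask whether rounding alone could reach the same ratio, and how much faster the dynamic program could be made.

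### 1.1 Prior Work

Phillips, Uma and Wein [12] obtained a $1/6$-approximation for RAP by LP rounding, and Bar-Noy et al. [2] improved the ratio with the local ratio technique. The List Algorithm of [5] shows that the integrality gap is at most $2$ when all $b_i\le B/2$. The same bound is easy when all $b_i>B/2$, so the general gap is at most $4$.

The ratios $1/3$ and $1/2-\varepsilon$ of [5] are measured against the best packing, and so do not bound the gap. The same holds for the approximation scheme of Grandoni, Mömke and Wiese [9]. In the other direction, two simultaneous tasks with requirement just above $B/2$ give a gap approaching $2$, which is the worst case for Knapsack. We know of no earlier bounds better than $2$ and $4$.

The situation is different when the capacity varies with time. The gap can then be $\Omega(n)$, although it is constant if no requirement exceeds the smallest capacity [6, 7]. An example with gap $2.5$ under the latter assumption is described in [11, Section 3.1.2]. Its tasks exclude one another pairwise. With uniform capacity such tasks would form a single Knapsack instance, so the example does not carry over.

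When all $b_i>\delta B$, the dynamic program of [5] solves RAP in time $n^{2/\delta+O(1)}$. For unsplittable flow on a path, Wiese [13] proved W[1]-hardness in the size of the solution. Ganian, Rocton and Unterberger [8] study further parameters, including the maximum capacity. We know of no earlier result that determines the exponent for a fixed $\delta$.

### 1.2 Our Results

Our first result separates RAP from Knapsack.

**Theorem 1.1.** *The integrality gap of RAP is at least $(19-4\sqrt3)/6=2.0119\ldots$, even on instances with eight tasks and unit profits.*

Thus no algorithm, whatever its running time, can always collect $0.4971$ times the optimum of (1). In particular, neither the guarantee of the List Algorithm nor the ratio $1/2-\varepsilon$ for small $\varepsilon$ can be obtained against this relaxation on general instances.

Say that two tasks *conflict* if their intervals meet and their requirements sum to more than $B$. It is natural to look for bad instances among cliques, odd cycles and other configurations of conflicts. The next theorem shows that conflicts alone can never prove Theorem 1.1.

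**Theorem 1.2.** *For every feasible solution $x$ of (1), there is a random set of tasks with no conflicting pair that contains each task $i$ with probability at least $x_i/2$. The integrality gap is exactly $2$ on the class of instances in which every set without a conflicting pair is a packing.*

Extending the proof to all instances limits how far Theorem 1.1 can be strengthened.

**Theorem 1.3.** *There is a randomized polynomial-time algorithm that, given a feasible solution $x$ of (1), outputs a packing containing each task $i$ with probability at least $\frac{16}{49}x_i$. Hence the integrality gap of RAP is at most $49/16=3.0625$.*

Theorem 1.3 improves the bound on the relaxation, not the best approximation ratio. We do not determine the exact gap.

For large tasks we obtain matching bounds. The Strong Exponential Time Hypothesis (SETH) [10] implies that there is no $\varepsilon>0$ for which satisfiability of CNF formulas with $r$ variables and $q$ clauses can be decided in time $2^{(1-\varepsilon)r}\,\mathrm{poly}(r,q)$.

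**Theorem 1.4.** *Fix $0<\delta<1/2$, let $k=\lceil1/\delta\rceil-1$, and consider RAP with all $b_i>\delta B$.*

(i) *The problem can be solved exactly with $O(n^k)$ arithmetic operations.*

(ii) *Assuming SETH, it cannot be solved exactly in time $O(n^{k-\varepsilon})$ for any $\varepsilon>0$. This holds even when $B$ is a constant depending only on $\delta$, there are only two distinct requirements, and all times and profits are $O(n)$.*

So the exponent $2/\delta+O(1)$ can be roughly halved and, under SETH, reduced no further. Two distinct requirements are needed for such a lower bound at every $k$, since the case of a single requirement is a min-cost flow problem [1].

### 1.3 Organization of the Rest of the Paper

Section 2 collects the tools used for rounding. Section 3 gives the eight-task example. Section 4 proves Theorems 1.2 and 1.3, and Section 5 proves Theorem 1.4.

## 2 Preliminaries

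**Assumption 2.1.** *All requirements are positive, since tasks with $b_i=0$ can be added to any packing. In this section and in Section 4 we scale the requirements so that $B=1$.*

**Definition 2.2.** *Task $i$ is* active *at time $t$ if $t\in I_i$. The* load *$L_U(t)$ of a set $U$ is the total requirement of its members active at $t$. Task $i$ is* small *if $b_i\le1/2$, and* large *otherwise.*

### 2.1 Two Ways to Sample

We use the following result of Calinescu et al. Their proof uses only the feasibility of $x$. We have divided the weights of their list by $2$ and given the remaining probability to the empty set.

**Lemma 2.3** (List Algorithm [5, Section 4]). *Given a feasible solution $x$ of (1), one can compute in polynomial time a distribution on at most $n+1$ packings of small tasks such that a sample $X$ satisfies $\Pr[j\in X]=x_j/2$ for every small task $j$.*

The second tool is the standard fractional coloring of an interval graph.

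**Lemma 2.4.** *Suppose we are given finitely many items $e$, each with a nonempty interval $J_e=[s_e,t_e)$ and a weight $w_e\ge0$, such that $\sum_{e:\,t\in J_e}w_e\le1$ for all $t$. In polynomial time one can sample a set of items with pairwise disjoint intervals that contains each $e$ with probability $w_e$.*

*Proof.* Process the items by increasing start time. Give item $e$ the leftmost subset of $[0,1)$ of measure $w_e$ that avoids the subsets given to earlier items whose intervals contain $s_e$. The hypothesis guarantees enough room, and each item creates at most one new breakpoint in $[0,1)$. Items whose intervals meet receive disjoint subsets. Pick a uniform point of $[0,1)$ and output the items whose subsets contain it. □

### 2.2 A Measure on Thresholds

Both of our rounding procedures reserve an amount $\theta\in[0,1/2]$ of the resource for small tasks. We weight the choices of $\theta$ by the measure $\nu$ on $[0,1/2]$ defined by
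$$
\nu([0,\theta])=\frac1{1-\theta}.
$$
Its total mass is $2$, and its only atom has mass $1$ and lies at $0$. We record two identities. First,
$$
\nu\{\theta:\theta\le1-b\}=1/b\qquad\text{for } 1/2\le b\le1 . \tag{2}
$$
Second, for $h>0$,
$$
m(h):=\nu\{\theta:\theta\ge h\}=
\begin{cases}\dfrac{1-2h}{1-h}, & h\le 1/2,\\[2mm] 0,& h>1/2.\end{cases} \tag{3}
$$

## 3 The Eight-Task Example

Let $\alpha\ge\gamma\ge2$ be integers and set $B=2\alpha+\gamma$. All profits are $1$. The following table gives the tasks. Its last column defines a fractional solution $x$.

| task $i$ | interval $I_i$ | requirement $b_i$ | $b_ix_i$ |
|---|---|---|---|
| 1 | $[0,5)$ | $1$ | $1$ |
| 2 | $[0,1)$ | $B$ | $\alpha$ |
| 3 | $[0,2)$ | $\alpha+\gamma+1$ | $\gamma$ |
| 4 | $[0,3)$ | $\alpha$ | $\alpha-1$ |
| 5 | $[1,4)$ | $\alpha$ | $\alpha$ |
| 6 | $[2,5)$ | $\gamma$ | $\gamma$ |
| 7 | $[3,4)$ | $2\alpha+1$ | $\alpha-1$ |
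| 8 | $[4,5)$ | $B$ | $2\alpha-1$ |

**Lemma 3.1.** *The vector $x$ is feasible for (1).*

*Proof.* Clearly $0\le x_i\le 1$. The sets of tasks active in the five unit intervals of $[0,5)$ are
$$
\{1,2,3,4\},\quad\{1,3,4,5\},\quad\{1,4,5,6\},\quad\{1,5,6,7\},\quad\{1,6,8\}.
$$
Over each of these sets, the last column sums to $2\alpha+\gamma=B$. □

**Lemma 3.2.** *No packing has more than three tasks.*

*Proof.* The following facts can be read from the table.

(a) Tasks 2, 3 and 4 conflict pairwise.

(b) Task 7 conflicts with tasks 5 and 6, and task 8 conflicts with tasks 1 and 6.

(c) Task 2 conflicts with task 1, and task 3 conflicts with task 5. The set $\{1,4,5,6\}$ has load $B+1$ at time 2.

Let $U$ be a packing and put $c=|U\cap\{1,5,6\}|$. If $c=3$, then (b) and (c) exclude all other tasks.

Suppose $c\le2$. By (b), each of tasks 7 and 8 excludes two members of $\{1,5,6\}$, and together they exclude all three. Hence $|U\cap\{7,8\}|\le2-c$. By (a), $|U|\le c+(2-c)+1=3$. □

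*Proof (of Theorem 1.1).* The value of $x$ is
$$
3+\frac{\alpha-1}{\alpha}+\frac{\alpha-1}{2\alpha+1}+\frac{\gamma}{\alpha+\gamma+1}+\frac{3\alpha-1}{2\alpha+\gamma}.
$$
For $\alpha=400$ and $\gamma=200$, so that $B=1000$, this already exceeds $6.027$. If $\alpha\to\infty$ and $\gamma/\alpha\to\rho\in(0,1)$, it tends to
$$
\frac92+\frac{\rho}{1+\rho}+\frac3{2+\rho}.
$$
At $\rho=(\sqrt3-1)/2$ the last two terms are $2-\sqrt3$ and $3-\sqrt3$, so the limit is $19/2-2\sqrt3$. By Lemmas 3.1 and 3.2, the gap is at least one third of this. □

To see where the excess over $6$ comes from, pass to the limit and rescale so that $B=1$. Tasks 1, 4, 5 and 6 are then taken fully. Tasks 2 and 3 contribute $\alpha+\gamma/(1-\alpha)$, while tasks 7 and 8 together fall short of $2$ by $\gamma+\alpha/(1-\gamma)$. These are the same expression with $\alpha$ and $\gamma$ exchanged, and the first is larger when $\alpha>\gamma$. The exchange occurs because tasks 5 and 6 cross: the larger one is met first from the left, and the smaller one first from the right.

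## 4 Rounding with a Random Threshold

Throughout this section $B=1$, and $x$ is a feasible solution of (1).

### 4.1 Avoiding Conflicting Pairs

*Proof (of Theorem 1.2).* Apply Lemma 2.4 to the tasks with weights $b_ix_i$. This gives a random set $\mathcal I$ of tasks with disjoint intervals. Let $Y$ be a random set containing each task $i$ with probability $x_i$. For $\theta\in[0,1/2]$, put
$$
Q_\theta=\{i\in\mathcal I:\theta<b_i\le1-\theta\}\ \cup\ \{i\in Y:b_i\le\theta\}.
$$
Two members of the first part do not meet. Any other two members have total requirement at most $1$. So $Q_\theta$ has no conflicting pair.

For a large task, (2) gives $\int\Pr[i\in Q_\theta]\,d\nu=b_ix_i/b_i=x_i$. For a small task, (3) gives
$$
\int\Pr[i\in Q_\theta]\,d\nu=\frac{b_ix_i}{1-b_i}+\frac{1-2b_i}{1-b_i}\,x_i=x_i .
$$
Drawing $\theta$ independently from the distribution $\nu/2$ proves the first statement, and with it the upper bound of $2$ on the stated class. The two-task Knapsack instances of Section 1.1 belong to that class, so the bound is tight. □

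### 4.2 Heights and Blocks

In a general instance, the tasks with $b_i\le\theta$ need not fit together in the reserved amount $\theta$. We therefore classify a small task by the load around it instead of by its own requirement.

**Definition 4.1.** *Let $U$ be a packing. The* height *of $j\in U$ is $h_j(U)=2\min_{t\in I_j}L_U(t)$, which is positive. We write $U^{\le c}=\{j\in U:h_j(U)\le c\}$.*

The next lemma uses the two-sided argument commonly applied to bottleneck capacities in unsplittable flow (see, e.g., [3, 6]).

**Lemma 4.2.** *For $c\ge0$, the load of $U^{\le c}$ is at most $c$ at all times.*

*Proof.* Fix $t$. For each $j\in U^{\le c}$ active at $t$, choose a time $\tau_j\in I_j$ with $L_U(\tau_j)\le c/2$. The tasks with $\tau_j\le t$ are all active at the latest of their times $\tau_j$, so they require at most $c/2$ in total. Likewise, those with $\tau_j>t$ are all active at the earliest of theirs, and require at most $c/2$. □

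Next we bundle small tasks so that Lemma 2.4 can treat them like large ones. Bundling is familiar from dynamic storage allocation [4]. Our bundles are cut out of the packings produced by the List Algorithm.

Let $X$ be the random packing of Lemma 2.3, and let $\ell$ be uniform in $[0,1)$ and independent of $X$.

**Definition 4.3.** *For a packing $U$ and an interval $J$, let $w(U,J)$ be the probability that $X=U$ and that $J$ is a maximal interval of $\{t:2L_U(t)>\ell\}$. A pair $(U,J)$ with $w(U,J)>0$ is a* block. *It* holds *task $j$ if $j\in U$ and $I_j\subseteq J$.*

The endpoints of $J$ are endpoints of tasks. So there are polynomially many blocks, and their weights are easily computed.

**Lemma 4.4.** (i) *For every $t$, the blocks whose intervals contain $t$ have total weight at most $\sum b_jx_j$, where the sum is over the small tasks active at $t$.*

(ii) *For $j\in U$, the blocks of the form $(U,J)$ that hold $j$ have total weight $\Pr[X=U]\cdot\min\{1,h_j(U)\}$.*

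*Proof.* The total in (i) is $\Pr[2L_X(t)>\ell]\le 2E[L_X(t)]$, and the right-hand side is the stated sum. For (ii), $I_j$ lies in a maximal interval of $\{t:2L_U(t)>\ell\}$ exactly when $\ell<h_j(U)$, and that interval is unique. □

### 4.3 Proof of Theorem 1.3

Take as items the large tasks, with weights $b_ix_i$, and the blocks, with weights $w(U,J)$. By Lemma 4.4(i) and the feasibility of $x$, Lemma 2.4 applies. Let $\mathcal I$ be the resulting random set of items. Let $Y$ be a copy of $X$ that is independent of $\mathcal I$. Define sets $R_\theta$ as follows.

1. $R_0$ consists of the large tasks in $\mathcal I$ and all tasks held by blocks in $\mathcal I$.
2. For $0<\theta\le1/2$, the set $R_\theta$ consists of:
   - the large tasks in $\mathcal I$ with $b_i\le1-\theta$;
   - for each block $(U,J)\in\mathcal I$, the tasks of $U^{\le1-\theta}$ that it holds;
   - the tasks of $Y^{\le\theta}$.

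**Lemma 4.5.** *Every $R_\theta$ is a packing.*

*Proof.* At any time, at most one item of $\mathcal I$ contributes to the load. If $\theta=0$, it contributes at most $1$. If $\theta>0$, it contributes at most $1-\theta$, and $Y^{\le\theta}$ contributes at most $\theta$, by Lemma 4.2. □

**Lemma 4.6.** *Let $C_j=\int\Pr[j\in R_\theta]\,d\nu(\theta)$. Then $C_j=x_j$ if $j$ is large, and $C_j\ge\frac{15}{32}x_j$ if $j$ is small.*

*Proof.* The first statement follows from (2). Let $j$ be small with $x_j>0$, and put $a=x_j/2\le1/2$. Let $H$ have the distribution of $h_j(X)$ conditioned on $j\in X$.

At most one block holding $j$ belongs to $\mathcal I$. So Lemma 4.4(ii) gives
$$
\Pr[j\in R_0]=a\,E[\min\{1,H\}].
$$
For $\theta>0$, task $j$ can enter $R_\theta$ through a block or through $Y^{\le\theta}$. These events are independent, and their probabilities are, respectively,
$$
A_\theta=a\,E\big[H\cdot\mathbf 1\{H\le1-\theta\}\big]\qquad\text{and}\qquad D_\theta=a\Pr[H\le\theta].
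$$
Hence
$$
C_j=a\,E[\min\{1,H\}]+\int_{(0,1/2]}(A_\theta+D_\theta-A_\theta D_\theta)\,d\nu . \tag{4}
$$
Put $g(h)=\min\{2h,1\}$, $G=E[g(H)]$ and $M=E[m(H)]$.

*The linear terms.* For every $h>0$,
$$
\min\{1,h\}+h\cdot\nu\{\theta:0<\theta\le1-h\}=g(h).
$$
Indeed, the measure on the left equals $1$ for $h\le1/2$, equals $1/h-1$ for $1/2<h\le1$, and vanishes for $h>1$. So the first term of (4) and the integral of $A_\theta$ add up to $aG$. By (3), the integral of $D_\theta$ is $aM$.

*The product term.* We claim that for all $h,h'>0$,
$$
h'\cdot\nu\{\theta:h\le\theta\le1-h'\}\ \le\ \tfrac12\,g(h')\,m(h). \tag{5}
$$
If $h'\le1/2$, both sides equal $h'\,m(h)$. If $h'>1/2$, the left side vanishes unless $h\le1-h'$. In that case it equals
$$
h'\Big(\frac1{h'}-\frac1{1-h}\Big)\ \le\ 1-\frac1{2(1-h)}\ =\ \frac{m(h)}2 .
$$
This proves (5). Now let $H'$ be an independent copy of $H$. Then
$$
A_\theta D_\theta=a^2\,E\big[H'\cdot\mathbf 1\{H\le\theta\le1-H'\}\big].
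$$
By (5), the integral of $A_\theta D_\theta$ is at most $a^2GM/2\le aGM/4$.

*Conclusion.* By (3) we have $m(h)\ge1-g(h)$, so $M\ge1-G$. Since $0\le G\le1$, equation (4) yields
$$
\frac{C_j}a\ \ge\ G+M\Big(1-\frac G4\Big)\ \ge\ 1-\frac{G(1-G)}4\ \ge\ \frac{15}{16}.
$$
As $a=x_j/2$, the lemma follows. □

*Proof (of Theorem 1.3).* With probability $32/49$, draw $\theta$ from $\nu/2$ and output $R_\theta$. With probability $17/49$, output $Y$. By Lemma 4.5 the output is a packing. By Lemma 4.6, it contains a large task $j$ with probability $\frac{16}{49}x_j$, and a small task $j$ with probability at least
$$
\frac{16}{49}\cdot\frac{15}{32}\,x_j+\frac{17}{49}\cdot\frac{x_j}2=\frac{16}{49}\,x_j .
$$
The set $R_\theta$ depends on $\theta$ only through comparisons with polynomially many rational numbers. So the whole procedure runs in polynomial time. □

## 5 The Exponent for Large Tasks

Fix $0<\delta<1/2$ and let $k=\lceil1/\delta\rceil-1$. Then $k\ge2$ and $k\delta<1\le(k+1)\delta$. If all $b_i>\delta B$, at most $k$ tasks of a packing are active at any time.

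### 5.1 The Algorithm

We use a standard sweep over sets of active tasks (compare [1, 5]). The saving comes from updating the table in place.

*Proof (of Theorem 1.4(i)).* Process the $2n$ endpoints in order of time, with finishes before starts in case of ties. A task is *open* if its start has been processed and its finish has not. For each set $V$ of at most $k$ open tasks, maintain the largest profit $f(V)$ of a packing of already started tasks whose set of open members is $V$. If there is no such packing, $f(V)=-\infty$. Initially $f(\emptyset)=0$.

When processing an endpoint of task $i$, let $V$ range over the sets of at most $k-1$ open tasks other than $i$.

1. If $i$ starts, set $f(V\cup\{i\})=f(V)+p_i$ when $b_i+\sum_{j\in V}b_j\le B$, and $f(V\cup\{i\})=-\infty$ otherwise.
2. If $i$ finishes, replace $f(V)$ by $\max\{f(V),f(V\cup\{i\})\}$.

No other entry needs to change. A load can increase only at a start time, so these updates maintain the invariant. At the end, $f(\emptyset)$ is the optimum, and back pointers recover an optimal packing. With $f$ stored in a $k$-dimensional array, each endpoint costs $O(n^{k-1})$ operations. □

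### 5.2 The Lower Bound

We split the variables of a formula into groups and list their partial assignments, as in Williams [14]. Each partial assignment becomes a chain of tasks.

Choose an integer $s$ large enough that $B=k(s+1)-1$ satisfies $s>\delta B$. This is possible because $k\delta<1$. Every requirement will be $s$ or $s+1$. Thus $k$ simultaneous tasks fit exactly when at least one of them has requirement $s$.

Let $\varphi$ be a CNF formula with $r\ge k$ variables and $q$ clauses. Split the variables into $k$ nonempty groups of size at most $\lceil r/k\rceil$. List all assignments to each group separately, and number the combined list $1,\dots,N$. Then $N\le k2^{\lceil r/k\rceil}$.

We define three kinds of *tests*.

1. Each clause has a test, passed by the assignments that make one of its literals true.
2. Each group has a test, passed by the assignments to that group.
3. There are $q+k$ dummy tests, passed by every assignment.

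Number the tests $1,\dots,d$, where $d=2(q+k)$, giving the even numbers to the dummy tests.

Let $T=d(N+1)+1$. For each $v\in\{1,\dots,N\}$, put
$$
\tau_0(v)=0,\qquad \tau_c(v)=c(N+1)+v\quad(1\le c<d),\qquad \tau_d(v)=T .
$$
For $1\le c\le d$, create a task $(v,c)$ with interval $[\tau_{c-1}(v),\tau_c(v))$ and profit equal to its length. Its requirement is $s$ if $v$ passes test $c$, and $s+1$ otherwise. The tasks $(v,1),\dots,(v,d)$ form the *chain* of $v$, and their intervals partition $[0,T)$.

**Lemma 5.1.** *There is a packing of profit at least $kT$ if and only if $\varphi$ is satisfiable.*

*Proof.* Suppose $\varphi$ is satisfiable. Take the chains of the $k$ parts of a satisfying assignment. Their total profit is $kT$. At any time in $[0,T)$, the $k$ active tasks belong either to a single test or to two consecutive tests. In the first case, one of the $k$ parts passes that test. In the second case, some active task belongs to a dummy test. Either way, some active task has requirement $s$, so the chains form a packing.

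Conversely, the profit of a packing is the integral over $[0,T)$ of its number of active tasks. A packing of profit at least $kT$ therefore has exactly $k$ active tasks throughout $[0,T)$. For $1\le c<d$, the only task that finishes at $\tau_c(v)$ is $(v,c)$, and the only task that starts there is $(v,c+1)$. So the packing contains both or neither. It is thus a union of $k$ complete chains.

At time $c(N+1)$, the active task of the chain of $v$ is $(v,c)$. Feasibility at these times means that every test is passed by one of the $k$ chosen assignments. The group tests force one assignment from each group. The clause tests show that together they satisfy $\varphi$. □

*Proof (of Theorem 1.4(ii)).* The instance has $n=Nd=O(2^{r/k}(q+1))$ tasks and can be built in time $n\cdot\mathrm{poly}(r,q)$. Its times and profits are at most $T=O(n)$, and $B$ depends only on $\delta$. We may assume $\varepsilon\le1$. By Lemma 5.1, an $O(n^{k-\varepsilon})$-time algorithm would decide $\varphi$ in time $2^{(1-\varepsilon/k)r}\,\mathrm{poly}(r,q)$, contradicting SETH. □
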